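\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand{\sphs}{\mathcal{S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Symmetry Cannot Replace Genericity in the Moment-SOS Hierarchy on the Product of Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halaseh, Magron and Skomra proved that the moment-SOS hierarchy has finite convergence for a generic multihomogeneous polynomial on a product of spheres. They proposed to study nongeneric tensors such as matrix multiplication, which is the unique invariant of a finite group acting absolutely irreducibly on each factor. We show that tensors with this much symmetry are universal. Every nonzero trilinear form with rational coefficients is, up to a positive factor, a restriction of such a tensor with exactly the same spectral norm, and the group can be taken to be a $2$-group. For every number of spheres, we deduce an example in high dimension where the invariants of a finite group in the given multidegree form a line, and the error at every order $k$ is at least $c/k^4$. So generic finite convergence fails among invariant tensors. In contrast, we prove that it holds for the invariant multilinear forms of any abelian group.
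\end{abstract}

\section{Introduction}\label{intro}

Let $V_1,\dots,V_m$ be Euclidean spaces, and let $\sphs$ be the product of their unit spheres. We consider the problem
\begin{equation}\label{POP}
f_{\min}=\min\;\{f(x)\;|\;x=(x_1,\dots,x_m)\in\sphs\},
\end{equation}
where $f$ is \textit{multihomogeneous}, that is, homogeneous of some degree $d_i$ in each $x_i\in V_i$. For multilinear $f$, the number $\|f\|=-f_{\min}$ is the \textit{spectral norm} of the associated tensor, and \eqref{POP} is the problem of best rank one approximation \cite{NW}. At each order $k\geq\frac12\deg f$, the moment-SOS hierarchy returns a lower bound on $f_{\min}$, whose error we denote by $\err_k(f)$. \textit{Finite convergence} means that $\err_k(f)=0$ for some $k$.

Halaseh, Magron and Skomra \cite[Theorem 1.1]{HMS} proved finite convergence for generic $f$ of any multidegree. In \cite[Section 6]{HMS} they point out that tensors of interest, such as matrix multiplication, need not be generic, and they suggest exploiting the special features of such tensors. A basic feature of matrix multiplication is that its symmetries characterize it \cite{BI}, in the following sense.

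\begin{defn}
Let $G$ be a group acting orthogonally on each $V_i$. A nonzero multihomogeneous polynomial $f$ is \textit{determined by $G$} if every $V_i$ is absolutely irreducible and $f$ spans the space of $G$-invariant polynomials of its multidegree.
\end{defn}

In the trilinear case these are the Clebsch--Gordan tensors of multiplicity one. For matrix multiplication the hierarchy is exact at order two, see Example \ref{mm}. One may therefore hope for finite convergence whenever $f$ is determined by a group. This would also follow from any version of \cite[Theorem 1.1]{HMS} for generic $G$-invariant polynomials of a fixed multidegree. We show that it is false.

\begin{thm}\label{failure}
For every $m\geq1$ there are Euclidean spaces $V_1,\dots,V_m$, a multihomogeneous polynomial $f$ determined by a finite group, and a constant $c>0$, such that
\[
\err_k(f)\geq c\,k^{-4}\qquad\text{for all } k\geq\tfrac12\deg f.
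\]
For $m\geq3$, the polynomial is multilinear and the order of the group is a power of two. For $m=1$ and $m=2$, the multidegrees are $(3)$ and $(2,1)$.
\end{thm}

\begin{rmk}
The upper bound $\err_k(f)=O(k^{-4})$ for every polynomial on $\sphs$ is a case of \cite[Theorem 2.19]{BGH}, announced there with a Lean certificate. By that result, which our proofs do not use, these examples converge at the slowest possible rate.
\end{rmk}

Theorem \ref{failure} comes from our main result, which places an arbitrary rational tensor of order three inside one that is determined by a group.

\begin{thm}\label{universal}
Let $A$ be a nonzero trilinear form on $\R^{n_1}\times\R^{n_2}\times\R^{n_3}$ with rational coefficients. There are a trilinear form $T$ with coefficients in $\{0,\pm1\}$ that is determined by a finite $2$-group, linear isometric embeddings $J_1,J_2,J_3$, and $c>0$, such that
\begin{equation}\label{embed}
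T(J_1x,J_2y,J_3z)=c\,A(x,y,z)\qquad\text{and}\qquad\|T\|=c\,\|A\|.
\end{equation}
In particular, $\err_k(T)/\|T\|\geq\err_k(A)/\|A\|$ for all $k\geq2$.
\end{thm}

The difficulty lies in the equality of norms. It says that every minimizer of $A$ remains a global minimizer of $T$, however degenerate it is. The price is a very large increase in dimension.

The generic theorem does extend to commuting symmetries. Throughout, \textit{generic} means outside a Lebesgue null set of the linear space in question.

\begin{thm}\label{abelian}
Let $G$ be an abelian group acting orthogonally on $V_1,\dots,V_m$. The hierarchy has finite convergence for a generic $G$-invariant multilinear form.
\end{thm}

This covers circulant tensors. It also covers real parts of complex multilinear forms, which for $m\geq2$ are the invariants of the torus $\{t\in U(1)^m\;|\;t_1\cdots t_m=1\}$. For the latter space, the surjectivity hypothesis of the general criterion \cite[Theorem 5.2]{HMS} fails at every point.

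\subsection*{Related Works}

Generic finite convergence goes back to Nie \cite{Nie}, and to Huang \cite{Huang} for forms on one sphere. The standard obstruction is a minimizer at which the lowest order term is not a sum of squares, see Scheiderer \cite[Proposition 6.1]{Sch}. Lower bounds of order $k^{-4}$ were derived from the Choi--Lam form in \cite[Theorem 2.17]{BGH}; see \cite{BKS} for the sphere. Our Lemma \ref{rate} is a local version of these bounds, and we apply it to a tensor built from a copositive matrix of Laurent and Vargas \cite[Example 3.4]{LV}. The new point in Theorem \ref{failure} is that the obstruction can be forced by symmetry, so that it affects every nonzero invariant of the given multidegree. We know of no earlier example determined by a group.

In quantum information, channels have been enlarged by Weyl operators to gain symmetry while keeping their extremal outputs \cite{Shor,FW}. Those constructions do not produce a unique invariant. The model for Theorem \ref{universal} comes instead from the extension of partial automorphisms of finite structures, initiated by Hrushovski \cite{Hru}. Hodkinson and Otto \cite{HO} embed a structure in a highly symmetric one and then remove unwanted cliques by passing to a cover, and \cite{EHKN} treats automorphisms up to sign switching. We follow this two step plan, using parity constraints in the style of Tseitin and of Cai, F\"urer and Immerman \cite{CFI}. The norm is controlled by the weight shifting argument of Zykov and of Motzkin and Straus \cite{MS}.

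Theorem \ref{abelian} combines the Morse theoretic method of \cite{HMS}, perturbation by a diagonal quadratic form as in \cite{Ler}, and a criterion of the kind given by Burgdorf, Scheiderer and Schweighofer \cite{BSS} for infinite sets of minimizers.

\subsection*{Outline}

Section \ref{prelim} fixes notation. Section \ref{covers} introduces additive forms and a covering construction whose effect on the norm is known exactly. Theorems \ref{universal}, \ref{failure} and \ref{abelian} are proved in Sections \ref{univ_sec}, \ref{fail_sec} and \ref{ab_sec}, respectively. Section \ref{further} lists open questions.

\section{Preliminaries}\label{prelim}

\subsection{The Hierarchy}

Put $s_i=1-\|x_i\|^2$. The bound of order $k$ is the supremum of all $\lambda$ for which
\begin{equation}\label{cert}
f-\lambda=\sum_jq_j^2+\sum_{i=1}^mp_is_i,\qquad\deg q_j\leq k,\quad\deg p_i\leq2k-2,
\end{equation}
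and $\err_k(f)$ is $f_{\min}$ minus this bound. The moment relaxation of order $k$ has the same value, because $m-\|x\|^2=\sum_i s_i$ is a redundant ball constraint \cite{JH}.

\begin{lem}\label{pullback}
Let $\sphs'$ be a second product of spheres, with equations $s'_j$. Let $J$ be an affine map such that each $s_i\circ J$ is a linear combination of the $s'_j$. If $J(\sphs')$ contains a minimizer of $f$, then $\err_k(f)\geq\err_k(f\circ J)$.
\end{lem}
\begin{proof}
The two problems have the same minimum. Substituting $J$ in \eqref{cert} gives a certificate of order $k$ for $f\circ J-\lambda$.
\end{proof}

\subsection{Restrictions of Tensors}

For trilinear forms, we write $A\preceq T$ if \eqref{embed} holds for some $c>0$ and some linear isometric embeddings. This relation is transitive. A \textit{coordinate restriction} $T|_Y$ is obtained by setting the variables outside a set $Y$ to zero. Its norm is at most $\|T\|$.

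We also view $T$ as a cubic form on $V_1\oplus V_2\oplus V_3$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{onesphere}
\|T\|=\max\{T(x)\;|\;x\in V_1\oplus V_2\oplus V_3,\ \|x\|^2=3\}.
\end{equation}

\begin{ex}\label{mm}
The matrix multiplication form $\tr(xyz)$ is determined by the group of triples $(g_1,g_2,g_3)$ of signed permutation matrices, acting by $(g_1xg_2^T,g_2yg_3^T,g_3zg_1^T)$. On the product of the Frobenius unit spheres,
\[
2+2\tr(xyz)=\|xy+z^T\|^2+\big(\|x\|^2\|y\|^2-\|xy\|^2\big),
\]
and the bracket is a sum of squares by Lagrange's identity. So the norm is $1$ and order two is exact.
\end{ex}

\section{Additive Forms and Their Covers}\label{covers}

\subsection{Regular Forms}

\begin{defn}
Let $M$ be a finite vector space over $\F_2$. Let $X\subseteq M\setminus\{0\}$ be a set of \textit{points}, partitioned into three \textit{parts} $X_1,X_2,X_3$. A \textit{line} is a set $\{a,b,c\}$ with one point in each part and $a+b+c=0$. We assume that there is at least one line. An \textit{additive form} is a trilinear form on $\R^{X_1}\times\R^{X_2}\times\R^{X_3}$ of the shape
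\[
T=\sum_{e=\{a,b,c\}}\epsilon_e\,x_ax_bx_c,\qquad\epsilon_e\in\{\pm1\},
\]
where the sum runs over \textit{all} lines.
\end{defn}

A \textit{symmetry} of $T$ is a signed permutation of the variables that preserves $T$ and maps parts onto parts. It permutes the points and the lines.

\begin{defn}
An additive form is \textit{regular} if
\begin{enumerate}
\item[(R1)] some $2$-group $K$ of symmetries preserves each part, and is transitive on each part and on the lines;
\item[(R2)] every permutation of the three parts is induced by a symmetry.
\end{enumerate}
\end{defn}

Condition (R2) is needed only for the cases $m=1,2$ of Theorem \ref{failure}.

\begin{ex}\label{conv}
Let $\Gamma$ be a finite $\F_2$-vector space, and take as parts the three nontrivial cosets of $\Gamma$ in $\F_2^2\times\Gamma$. The additive forms are then the \textit{signed convolutions}
\[
\sum_{a,b\in\Gamma}\pm\,x_ay_bz_{a+b}.
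\]
The form $C_\Gamma$ with all signs positive is regular. Indeed, we may permute the three copies of $\Gamma$, and translate them by any $u,v,w$ with $u+v+w=0$.
\end{ex}

\begin{lem}\label{determined}
Let $T$ be regular, let $D$ be its group of diagonal symmetries, and let $G$ be any group of symmetries containing $D$ and $K$. Then $T$ spans the $G$-invariant cubic forms on $\R^X$, and every orbit of $G$ on $X$ spans an absolutely irreducible representation. In particular, $T$ is determined by the $2$-group $DK$.
\end{lem}
\begin{proof}
The group $D$ contains the maps that negate two of the parts, and the maps $x_a\mapsto(-1)^{\ell(a)}x_a$ for all linear functionals $\ell$ on $M$. A cubic monomial fixed by the former has one variable in each part. If it is also fixed by the latter, its indices form a line. So a $G$-invariant cubic is supported on the lines, and by (R1) it is a multiple of $T$.

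Functionals separate points, so a matrix commuting with $D$ is diagonal. If it commutes with $G$, its diagonal is constant on each orbit. This gives absolute irreducibility. Finally, $D$ is a $2$-group normalized by $K$, so $DK$ is a $2$-group.
\end{proof}

\subsection{Covers}

Fix an additive form. A \textit{cut} is a subset $\xi\subseteq X$ that meets every line in zero or two points. Symmetries permute the cuts. Each linear functional $\ell$ on $M$ gives the cut $\{a\in X\;|\;\ell(a)=1\}$.

\begin{lem}\label{separation}
Let $F\subseteq X$ be empty, a single point, or a line. For $a,a'\in X\setminus F$, possibly equal, some cut contains $a$ and $a'$ and is disjoint from $F$.
\end{lem}
\begin{proof}
The set $F\cup\{0\}$ is a subspace of $M$. In the quotient, $a$ and $a'$ are nonzero, hence equal or linearly independent. So some functional vanishes on $F$ and equals $1$ at both.
\end{proof}

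Choose a finite nonempty set $Q_\xi$ for each cut $\xi$. An element $\kappa$ of $Q=\prod_\xi Q_\xi$ is called a \textit{key}. For a point or a line $F$, we write $\kappa_F$ for the restriction of $\kappa$ to the cuts that meet $F$. Suppose we are given
\begin{itemize}
\item for each point $a$, a condition ``$\kappa$ \textit{admits} $a$'' that depends only on $\kappa_a$;
\item for each line $e$, a sign $\epsilon_e(\kappa)$ that depends only on $\kappa_e$.
\end{itemize}
Assume that some key admits all three points of some line. The associated \textit{cover} has as its points the pairs $(a,\kappa_a)$ such that $\kappa$ admits $a$, divided into parts according to $a$. It is the form
\[
\widehat T=\sum_{e=\{a,b,c\}}\;\sum_{\kappa_e}\epsilon_e(\kappa)\,x_{a,\kappa_a}\,x_{b,\kappa_b}\,x_{c,\kappa_c},
\]
where $\kappa_e$ runs over the distinct restrictions of keys that admit $a$, $b$ and $c$. For a fixed key $\kappa$, the coordinate restriction of $\widehat T$ to the points $(a,\kappa_a)$ is a copy of the \textit{sheet}
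\[
T^\kappa=\sum_{e=\{a,b,c\}\text{ admitted by }\kappa}\epsilon_e(\kappa)\,x_ax_bx_c.
\]
For example, the nonempty cuts of a single line are its three pairs. If all points are admitted and all signs are positive, the cover is a matrix multiplication form. The next proposition generalizes the fact that this form has norm one.

\begin{prop}\label{covernorm}
The cover $\widehat T$ is an additive form, and $\|\widehat T\|=\max_\kappa\|T^\kappa\|$.
\end{prop}
\begin{proof}
Give the point $(a,\kappa_a)$ the set of \textit{labels} $\{(\xi,\kappa(\xi))\;|\;\xi\ni a\}$, and identify the point with the indicator vector of this set over $\F_2$. By Lemma \ref{separation}, these vectors are nonzero and distinct. Suppose that three of them, lying over points $a,b,c$ of different parts, sum to zero. Then every cut contains an even number of $a,b,c$, and so $a+b+c=0$. Moreover, the three partial keys agree wherever two of them are defined, so they come from a single $\kappa_e$. Conversely, the three vectors of any monomial of $\widehat T$ sum to zero. Thus $\widehat T$ is additive.

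Sheets are coordinate restrictions, so $\|T^\kappa\|\leq\|\widehat T\|$. For the converse, let $x$ be a maximizer of $\widehat T$ in \eqref{onesphere} with minimal support. Suppose that two labels $(\xi,q)$ and $(\xi,q')$ with $q\neq q'$ occur in the support. Multiply the variables with the first label by $\sqrt t$, and those with the second by $\sqrt{t'}$. No variable has both labels. A monomial of $\widehat T$ has either no variable with one of these labels, or exactly two, with the same label. Hence $\widehat T$ and $\|x\|^2$ become affine functions of $(t,t')$.

The conditions $t,t'\geq0$ and $\|x\|^2=3$ define a segment with $(1,1)$ in its relative interior. Since $\widehat T$ is maximal there, it is constant on the segment. An endpoint gives a maximizer with smaller support, which is a contradiction. So the partial keys in the support of $x$ are compatible. They extend to a key $\kappa$, and $\widehat T(x)\leq\|T^\kappa\|$.
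\end{proof}

\section{Universality of Tensors Determined by a Group}\label{univ_sec}

The proof of Theorem \ref{universal} has three steps. We first replace $A$ by a signed convolution. One cover then gives a regular form containing all signed convolutions on the same group. Its norm may be too large, and a second cover removes every sheet of excessive norm without destroying regularity.

\begin{prop}\label{toconv}
For every nonzero rational trilinear form $A$, there is a signed convolution $P$ with $A\preceq P$.
\end{prop}
\begin{proof}
After scaling and padding with zeros, $A$ has size $n\times n\times n$ with $n$ a power of two, and its entries lie in $2^{-s}\Z\cap[-1,1]$ for some $s\geq0$.

We first make all entries $\pm1$. Let $\Delta=\F_2^r$ with $r>s$, and let $\eta=n^{-3/2}\|A\|$. Choose $\phi_{ijl}:\Delta\to\{\pm1\}$ uniformly among the functions with mean $A_{ijl}$, and expand it in characters as $\sum_\chi A^\chi_{ijl}\chi$. For $\chi\neq1$, the coefficient $A^\chi_{ijl}$ is the mean of $\phi_{ijl}$ on $\ker\chi$ minus its mean on $\Delta$. By Hoeffding's inequality for sampling without replacement \cite{Hoe},
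\[
\Pr\big(|A^\chi_{ijl}|\geq\eta\big)\leq2e^{-|\Delta|\eta^2/4}.
\]
For large $r$, a union bound gives functions with $|A^\chi_{ijl}|<\eta$ for all $i,j,l$ and all $\chi\neq1$. Then $\|A^\chi\|\leq n^{3/2}\eta=\|A\|$ for $\chi\neq1$, while $A^1=A$. In the orthonormal coordinates $\hat x_{i\chi}=|\Delta|^{-1/2}\sum_u\chi(u)x_{iu}$, and likewise for $y$ and $z$, we have
\[
R:=\sum_{i,j,l}\sum_{u,v,w\in\Delta}\phi_{ijl}(u+v+w)\,x_{iu}y_{jv}z_{lw}
=|\Delta|^{3/2}\sum_\chi\sum_{i,j,l}A^\chi_{ijl}\,\hat x_{i\chi}\hat y_{j\chi}\hat z_{l\chi}.
\]
The norm of an orthogonal direct sum is the largest norm of a summand. Hence $A\preceq R$, and $R$ has entries $\pm1$.

Now identify the index set of $R$ with an $\F_2$-vector space $I$, and put
\[
P=\sum_{i,j,l\in I}\;\sum_{u,v,w\in I}R_{ijl}\;x_{i,\,v+j,\,w}\;y_{u,\,j,\,w+l}\;z_{u+i,\,v,\,l}.
\]
Each triple of elements of $\Gamma=I^3$ with sum zero occurs exactly once, so $P$ is a signed convolution. Apply the orthogonal Fourier transform in the six positions that involve $u$, $v$ or $w$. This gives a sum over characters of $I$,
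\[
P=\sum_{\alpha,\beta,\gamma}\sum_{i,j,l}\alpha(i)\beta(j)\gamma(l)\,R_{ijl}\;\hat x_{i\beta\gamma}\,\hat y_{\alpha j\gamma}\,\hat z_{\alpha\beta l}.
\]
The trivial characters give a copy of $R$. For unit vectors $x,y,z$, Example \ref{mm} yields
\[
P\leq\|R\|\sum_{\alpha,\beta,\gamma}\|\hat x_{\cdot\beta\gamma}\|\,\|\hat y_{\alpha\cdot\gamma}\|\,\|\hat z_{\alpha\beta\cdot}\|\leq\|R\|.
\]
Thus $R\preceq P$.
\end{proof}

\begin{prop}\label{allsigns}
For every $\Gamma$, there is a regular additive form that has every signed convolution on $\Gamma$ as a coordinate restriction.
\end{prop}
\begin{proof}
We construct a cover $\widehat T$ of $C_\Gamma$. Let $E$ be the set of lines of $C_\Gamma$. Take $Q_\xi=\F_2^E$, let every key admit every point, and set
\[
\pi_e(\kappa)=\sum_{\xi\cap e\neq\emptyset}\kappa(\xi)_e,\qquad\epsilon_e(\kappa)=(-1)^{\pi_e(\kappa)}.
\]
Every line meets some cut, so the linear map $\pi:Q\to\F_2^E$ is onto. Hence every signed convolution is a sheet.

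A permutation $g$ from Example \ref{conv} acts on keys by $(g\kappa)(g\xi)_{ge}=\kappa(\xi)_e$. Since $\pi_{ge}(g\kappa)=\pi_e(\kappa)$, it lifts to the symmetry $(a,\kappa_a)\mapsto(ga,(g\kappa)_{ga})$. This proves (R2).

Let $Q_0$ be the space of keys $\tau$ for which $\pi_e(\tau)$ does not depend on $e$. For $\tau\in Q_0$, the permutation $(a,\kappa_a)\mapsto(a,(\kappa+\tau)_a)$ multiplies $\widehat T$ by $(-1)^{\pi_e(\tau)}$. If we also multiply all variables by this sign, we get a symmetry. So the $2$-group $Q_0\rtimes K$ acts by symmetries, where $K$ is the translation group of $C_\Gamma$.

For (R1), it suffices to show that $Q_0$ is transitive on the lines over a given line $e$, and on the points over each $a\in e$. Let $\tau$ be any key. For every line $e'\neq e$, Lemma \ref{separation} gives a cut $\xi$ that meets $e'$ and misses $e$. Changing the bit $\tau(\xi)_{e'}$ changes $\pi_{e'}(\tau)$, but neither $\tau_e$ nor any other component of $\pi(\tau)$. So $\tau_e$ is the restriction of an element of $Q_0$, and transitivity follows.
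\end{proof}

The last step is the central one. For each set of points with excessive norm we impose a system of parity equations, one for each of its points. The system is inconsistent, but it becomes solvable when any one equation is dropped.

\begin{prop}\label{pruning}
Let $T$ be a regular additive form and let $\lambda\geq1$. There is a regular additive form $\widehat T$ with $\|\widehat T\|\leq\lambda$, such that every coordinate restriction of $T$ of norm at most $\lambda$ is also a coordinate restriction of $\widehat T$.
\end{prop}
\begin{proof}
Call $Y\subseteq X$ \textit{heavy} if $\|T|_Y\|>\lambda$. A superset of a heavy set is heavy, a line is not heavy, and symmetries permute the heavy sets.

Consider arrays $w=(w_{Y,a})$ over $\F_2$, indexed by a heavy set $Y$ and a point $a\in Y$. Call $w$ \textit{even} if $\sum_{a\in Y}w_{Y,a}=0$ for every heavy $Y$, and \textit{odd} if all these sums equal $1$. For $U\subseteq X$, let $W(U)$ be the space of even arrays with $w_{Y,a}=0$ whenever $a\notin U$. It is spanned by its elements with exactly two nonzero entries. Lemma \ref{separation} therefore gives
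\begin{equation}\label{span}
\sum_{\xi\cap F=\emptyset}W(\xi)=W(X\setminus F)\qquad\text{if $F$ is empty, a point, or a line.}
\end{equation}

Take $Q_\xi=W(\xi)$, write $\partial\kappa=\sum_\xi\kappa(\xi)$, and fix an odd array $\delta$. We declare that $\kappa$ admits $a$ if
\[
(\partial\kappa)_{Y,a}=\delta_{Y,a}\qquad\text{for all heavy }Y\ni a.
\]
Only cuts containing $a$ contribute to the left side, as required. We keep the signs of $T$, that is, $\epsilon_e(\kappa)=\epsilon_e$. Let $\widehat T$ be the resulting cover.

\smallskip
\textit{The sheets.} Suppose that $U$ is not heavy. Then every heavy $Y$ has a point $a_Y\notin U$. Flipping $\delta$ at all positions $(Y,a_Y)$ gives an even array, which equals $\partial\kappa$ for some key by \eqref{span} with $F=\emptyset$. This key admits all of $U$, so $T|_U$ is a coordinate restriction of $\widehat T$. In particular, some key admits a line.

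Conversely, let $U$ be the set of all points admitted by a key $\kappa$, so that $T^\kappa=T|_U$. If $U$ were heavy, we would have
\[
0=\sum_{a\in U}(\partial\kappa)_{U,a}=\sum_{a\in U}\delta_{U,a}=1.
\]
Hence all sheets have norm at most $\lambda$, and $\|\widehat T\|\leq\lambda$ by Proposition \ref{covernorm}.

\smallskip
\textit{Regularity.} A symmetry $g$ of $T$ acts on arrays by $(gw)_{gY,ga}=w_{Y,a}$, and on keys by $(g\kappa)(g\xi)=g(\kappa(\xi))$. These actions commute with $\partial$. The array $\delta+g\delta$ is even, so there is a key $\tau$ with
\begin{equation}\label{lift}
\partial\tau=\delta+g\delta.
\end{equation}
For any such $\tau$ we have $\partial(g\kappa+\tau)+\delta=g(\partial\kappa+\delta)$. Thus $\kappa$ admits $a$ exactly when $g\kappa+\tau$ admits $ga$. The permutation
\[
(a,\kappa_a)\longmapsto\big(ga,(g\kappa+\tau)_{ga}\big),
\]
taken with the sign that $g$ attaches to $a$, is therefore a symmetry of $\widehat T$. This proves (R2).

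The pairs $(\tau,g)$ with $g\in K$ that satisfy \eqref{lift} form a subgroup of the $2$-group $Q\rtimes K$, and this subgroup maps onto $K$. It remains to show that it is transitive over a fixed point or line $F$. Let $\kappa$ and $\kappa'$ admit all points of $F$. Then $\partial(\kappa+\kappa')\in W(X\setminus F)$. By \eqref{span}, this array equals $\partial\sigma$ for a key with $\sigma_F=0$. The key $\tau=\kappa+\kappa'+\sigma$ satisfies \eqref{lift} for $g=1$, and $(\kappa+\tau)_F=\kappa'_F$. This proves (R1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Proposition \ref{toconv} gives a signed convolution $P$ with $A\preceq P$. By Proposition \ref{allsigns}, $P$ is a coordinate restriction of a regular form. Apply Proposition \ref{pruning} to that form with $\lambda=\|P\|\geq1$. We obtain a regular form $T$ that restricts to $P$ and satisfies $\|T\|\leq\|P\|$. Hence $A\preceq P\preceq T$. By Lemma \ref{determined}, $T$ is determined by a $2$-group. The inequality for the errors follows from Lemma \ref{pullback}.
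\end{proof}

\section{Failure of Finite Convergence}\label{fail_sec}

It now suffices to find one rational trilinear form with slow convergence. We use the following local criterion, for spheres of positive dimension.

\begin{lem}\label{rate}
Let $\gamma$ be a real analytic map from a neighbourhood of $0\in\R^d$ to $\sphs$. Suppose that
\[
f(\gamma(t))=f_{\min}+h(t)+O(\|t\|^5),
\]
where $h$ is a quartic form that is not a sum of squares. Then there is $c>0$ such that $\err_k(f)\geq ck^{-4}$ at every order $k$.
\end{lem}
\begin{proof}
Suppose that $f-f_{\min}+\varepsilon=\|q\|^2$ on $\sphs$, where $0\leq\varepsilon\leq k^{-4}$ and $q$ is a vector of polynomials of degree at most $k$. We must bound $\varepsilon k^4$ from below. The letter $C$ denotes constants that depend only on $f$ and $\gamma$. Expand $u=q\circ\gamma$ into homogeneous terms $u_0+u_1+\cdots$.

Write $\gamma=\Psi\circ\theta$, where $\Psi$ consists of spherical coordinates on each factor, chosen to be regular at $\gamma(0)$. The real analytic map $\theta$ extends holomorphically to a neighbourhood of a closed complex ball of some radius $\rho\leq1$. On this ball, $\|\im\theta(t)\|_1\leq b\,\|\im t\|$ for a constant $b$.

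Fix real unit vectors $v$ and $w$, and put $g(\zeta)=w^Tu(\zeta v)$. The trigonometric polynomial $w^Tq\circ\Psi$ has degree at most $k$ in each angle and is bounded by $C$ for real angles. Its modulus at complex angles $\theta$ is therefore at most $Ce^{k\|\im\theta\|_1}$. Together with the hypothesis, this gives for $|\zeta|\leq\rho$
\[
|g(\zeta)|\leq Ce^{bk|\im\zeta|},\qquad\text{and}\qquad|g(\zeta)|\leq C(k^{-2}+\zeta^2)\quad\text{if $\zeta$ is real.}
\]
So $g(\zeta)e^{ibk\zeta}(\zeta+i/k)^{-2}$ is bounded by $C$ on the boundary of the upper half disc of radius $\rho$, and hence inside it. Since $g(\bar\zeta)=\overline{g(\zeta)}$, we get $|g(\zeta)|\leq Ck^{-2}$ for $|\zeta|\leq\rho/k$. Cauchy's estimates yield $\|u_j(v)\|\leq Ck^{j-2}$ for $j\leq4$.

Now compare terms in $\|u\|^2=\varepsilon+h+O(\|t\|^5)$, and evaluate them on the unit sphere of $\R^d$. Degrees zero and two give $\|u_0\|^2=\varepsilon$ and $\|u_1\|^2=-2u_0^Tu_2\leq C\varepsilon^{1/2}$. Degree four gives
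\[
\big|h-\|u_2\|^2\big|=2\,\big|u_1^Tu_3+u_0^Tu_4\big|\leq C\big(\varepsilon^{1/4}k+\varepsilon^{1/2}k^2\big).
\]
The cone of sums of squares of quadratic forms is closed, so $h$ has positive distance from it. Thus $\varepsilon k^4$ is bounded below by a positive constant.
\end{proof}

\begin{ex}\label{horn}
The Horn form
\[
h(t)=\Big(\sum_{j=1}^5t_j^2\Big)^2-4\sum_{j\in\Z/5}t_j^2t_{j+1}^2
\]
is nonnegative and is not a sum of squares, see \cite[Example 3.4]{LV}. Form a multigraph on $\{1,\dots,7\}$ with $22$ edges as follows. Take each edge of the cycle on $1,\dots,5$ twice, the edge $\{6,7\}$ twice, and the edges $\{j,6\}$ and $\{j,7\}$ once for each $j\leq5$. On $\R^{22}\times\R^7\times\R^7$, put
\[
A(x,y,z)=\sum_{e=\{j,l\}}x_e\,(y_jz_l+y_lz_j).
\]
For fixed $x$ this is a symmetric bilinear form, whose norm is attained with $z=\pm y$. So $\|A\|$ is the maximum of $\|p(y)\|$ over unit vectors $y$, where $p(y)_e=2y_jy_l$. Expanding gives
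\[
\tfrac12\|p(y)\|^2=\|y\|^4-h(y_1,\dots,y_5)-(y_6^2-y_7^2)^2,
\]
and hence $\|A\|=\sqrt2$. For small $t\in\R^5$, let $y=(t,r,r)$ with $r=\sqrt{(1-\|t\|^2)/2}$, and let $\gamma(t)=(-p(y)/\|p(y)\|,\,y,\,y)$. Then
\[
A(\gamma(t))=-\sqrt{2-2h(t)}=-\sqrt2+h(t)/\sqrt2+O(\|t\|^8).
\]
By Lemma \ref{rate}, $\err_k(A)\geq ck^{-4}$ for all $k\geq2$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{failure}]
Let $A$ be as in Example \ref{horn}, and let $T$ be the regular form constructed from it in the proof of Theorem \ref{universal}. This settles $m=3$. In each remaining case, we give an affine map $J$ as in Lemma \ref{pullback} for which $f\circ J$ is a positive multiple of $T$.

For $m=1$, view $T$ as a cubic form on $\R^X$, and let $G$ be the group of all its symmetries. For $m=2$, view $T$ as a form of multidegree $(2,1)$ on $\R^{X_1\cup X_2}\times\R^{X_3}$, and let $G$ be the group of symmetries that preserve $X_3$. By (R2) and Lemma \ref{determined}, the form is determined by $G$ in both cases. Take $J(x,y,z)=(x,y,z)/\sqrt3$ and $J(x,y,z)=((x,y)/\sqrt2,z)$, respectively. The image contains a minimizer by the inequality of the means.

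For $m\geq4$, replace $V_3$ by $V_3\otimes(\R^2)^{\otimes(m-3)}$, put $V_4=\dots=V_m=\R^2$, and define a multilinear form by
\[
f(x,\,y,\,z\otimes u_4\otimes\dots\otimes u_m,\,w_4,\dots,w_m)=T(x,y,z)\prod_{i=4}^mu_i^Tw_i.
\]
The dihedral group of order eight is absolutely irreducible on $\R^2$. So $f$ is determined by the product of $DK$ with $m-3$ copies of this group. Contraction with unit vectors does not increase Euclidean norms, so $\|f\|=\|T\|$. We obtain $J$ by setting all $u_i$ and $w_i$ equal to one fixed unit vector.
\end{proof}

\section{Abelian Groups and Finite Convergence}\label{ab_sec}

We turn to Theorem \ref{abelian}. The minimizers of an invariant form may have positive dimension, so the second order sufficiency condition used in \cite{HMS} can fail. We first give a substitute for it.

\subsection{Nondegenerate Manifolds of Minimizers}

We rely on two known results. The first is also the main tool of \cite{HMS}.

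\begin{thm}[{\cite[Corollary 1.26]{Nic}}]\label{sard}
Let $F_b$ be a family of smooth functions on a manifold, linear in $b\in\R^c$. Suppose that $b\mapsto d_pF_b$ maps onto the cotangent space at every point $p$. Then, for almost all $b$, the Hessian of $F_b$ is nonsingular at every critical point.
\end{thm}

\begin{thm}[Scherer and Hol \cite{SH}]\label{matrix}
A symmetric polynomial matrix that is positive definite on $\sphs$ equals $C^TC$ modulo $(s_1,\dots,s_m)$, for some rectangular polynomial matrix $C$.
\end{thm}

The next lemma is a variant of a result in \cite{BSS}. We include a proof.

\begin{lem}\label{bott}
Suppose that the set $Z$ of minimizers of a polynomial $f$ on $\sphs$ is a finite disjoint union of compact manifolds, and that its complex Zariski closure is smooth. Suppose also that the Hessian of $f|_\sphs$ has kernel $T_pZ$ at each $p\in Z$. Then the hierarchy has finite convergence.
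\end{lem}
\begin{proof}
We work in $\R[x]/(s_1,\dots,s_m)$, the coordinate ring of a smooth variety. Let $g=(g_1,\dots,g_r)^T$ generate the vanishing ideal $\mathfrak a$ of $Z$. The function $f-f_{\min}$ and its differential along this variety vanish on $Z$, hence on its Zariski closure. As the closure is smooth, $f-f_{\min}\in\mathfrak a^2$. So $f-f_{\min}=g^TBg$ for a symmetric polynomial matrix $B$.

For $p\in\sphs$, let $N_p\subseteq\R^r$ consist of the values $\sigma(p)$ of the polynomial vectors $\sigma$ with $\sigma^Tg=0$. We claim that $B(p)$ is positive definite on $N_p^\perp$. If $p\notin Z$, then $g(p)^TB(p)g(p)>0$, and the relations $g_ie_j-g_je_i$ show that $N_p^\perp=\R g(p)$. If $p\in Z$, with maximal ideal $\mathfrak m_p$, then $\R^r/N_p\cong\mathfrak a/\mathfrak m_p\mathfrak a$. By smoothness this space injects into $\mathfrak m_p/\mathfrak m_p^2$, so $N_p^\perp=d_pg(T_p\sphs)$. The Hessian of $f|_\sphs$ at $v$ is $2\,d_pg(v)^TB(p)\,d_pg(v)$. It is positive unless $v\in T_pZ$, in which case $d_pg(v)=0$. This proves the claim.

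Choose relations $\sigma_j$ whose values span $N_p$. For large $t$, the matrix $B_p=B+t\sum_j\sigma_j\sigma_j^T$ is positive definite at $p$, hence near $p$, and $g^TB_pg=f-f_{\min}$. Combine finitely many of the $B_p$ by a continuous partition of unity on $\sphs$, and approximate the weights uniformly by polynomials with sum $1$. This gives a polynomial matrix $B'$, positive definite on $\sphs$, with $g^TB'g=f-f_{\min}$. By Theorem \ref{matrix}, $f-f_{\min}=\|Cg\|^2$.
\end{proof}

\subsection{Generic Invariant Forms}

Let $G$ be abelian. Each $V_i$ is an orthogonal sum of copies of $\R$ and $\CC$ on which $G$ acts by scalars. Let $z_\nu$, $\nu\in\Lambda$, be all the resulting coordinates. A \textit{monomial} is a product with one factor $z_\nu$ or $\bar z_\nu$ from each $V_i$. Monomials are eigenvectors of $G$. So the space $L$ of invariant multilinear forms is spanned by the real and imaginary parts of the invariant monomials.

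For $I\subseteq\Lambda$, let $E_I$ be the corresponding coordinate subspace of $\bigoplus_iV_i$, and let $O_I\subseteq E_I$ be the set of points with support exactly $I$. Split $L=L_0\oplus L_1\oplus L_2$ according to whether a monomial has zero, one, or at least two factors outside $I$, and write $f=f_0+f_1+f_2$ accordingly. Let $H_I$ be the compact group of maps $z_\nu\mapsto h_\nu z_\nu$ of $E_I$, with $|h_\nu|=1$, that fix all invariant monomials in the variables of $I$. It acts freely on $O_I$. For $w\in\R^\Lambda$ and $f\in L$, put
\[
F=\tfrac12\sum_\nu w_\nu|z_\nu|^2+f.
\]
The restriction of $F$ to $O_I$ is $H_I$-invariant.

\begin{lem}\label{generic}
Let all $w_\nu=1$. For generic $f\in L$, the following hold for every $I$ and every $H_I$-orbit $\mathcal O$ of critical points of $F|_{O_I}$.
\begin{enumerate}
\item[(a)] Along $\mathcal O$, the kernel of the Hessian of $F|_{E_I}$ is the tangent space of $\mathcal O$.
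\item[(b)] If $\nabla F$ vanishes on $\mathcal O$, then $L_1=0$.
\item[(c)] If $\nabla^2F$ is positive semidefinite on $E_I^\perp$ at all points of $\mathcal O$, then it is positive definite on $E_I^\perp$ at these points.
\end{enumerate}
\end{lem}
\begin{proof}
We first prove this for almost all pairs $(w,f)$. The conditions are semialgebraic, so Fubini's theorem applies. Fix $I$.

Write a tangent vector to $O_I$ as $(\zeta_\nu z_\nu)_{\nu\in I}$. It is annihilated by all $d|z_\nu|^2$ exactly when the $\zeta_\nu$ have real part zero. It is then annihilated by the differentials of all elements of $L_0$ exactly when $(e^{t\zeta_\nu})_\nu\in H_I$ for all real $t$. Hence Theorem \ref{sard} applies on the manifold $O_I/H_I$, and gives (a). When (a) holds, there are countably many critical orbits. They depend only on $f_0$ and $(w_\nu)_{\nu\in I}$.

Choose a point $x$ on each critical orbit. The component of $\nabla F(x)$ in $E_I^\perp$ is $\nabla f_1(x)$. If $L_1\neq0$, this is a nonzero linear function of $f_1$, because $x$ has support $I$. So (b) holds for almost all $f_1$.

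Adding $t$ to all $w_\nu$ with $\nu\notin I$ adds $t$ to the minimum over $\mathcal O$ of the least eigenvalue of $\nabla^2F$ on $E_I^\perp$. Condition (c) fails only if this minimum is zero, which excludes countably many $t$.

Now fix positive weights $w$ for which (a)--(c) hold for almost all $f$. The substitution $z_\nu\mapsto w_\nu^{-1/2}z_\nu$ preserves the three conditions, induces a linear automorphism of $L$, and turns all weights into $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{abelian}]
If $m\leq2$, then $f+\frac12\|f\|(\|x\|^2+2-m)$ is a nonnegative quadratic polynomial equal to $f-f_{\min}$ on $\sphs$, so order one is exact. Assume that $m\geq3$, and let $f\neq0$ be as in Lemma \ref{generic}. Put $\lambda=\|f\|$ and $t=\lambda^{-1/(m-2)}$.

Let $p$ be a minimizer, with support $I$. The whole orbit $H_Ip$ consists of minimizers, so what follows applies at each of its points. The first order condition and multilinearity give $\nabla f(p)=-\lambda p$. Hence
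\[
\nabla F(tp)=0\qquad\text{and}\qquad B:=\lambda\nabla^2F(tp)=\lambda\,\mathrm{Id}+\nabla^2f(p).
\]
The Hessian of $f|_\sphs$ at $p$ is the restriction of $B$ to $T_p\sphs$, and it is positive semidefinite. By (b) we have $L_1=0$, so $B$ is block diagonal with respect to $E_I\oplus E_I^\perp$. Since $E_I^\perp\subseteq T_p\sphs$, the second block is positive definite by (c). By (a), $\ker B=T_p(H_Ip)$.

The normal space of $\sphs$ at $p$ is spanned by the vectors $p^{(i)}=(0,\dots,p_i,\dots,0)$, and $\nabla^2f(p)\,p^{(i)}=-\lambda\sum_{j\neq i}p^{(j)}$. So $B$ preserves the normal space and the tangent space. The Hessian of $f|_\sphs$ therefore has kernel exactly $T_p(H_Ip)$. It follows that each such orbit is open in the compact set $Z$ of minimizers. Thus $Z$ is a finite union of these orbits.

The orbit $H_Ip$ is linearly isomorphic to $H_I$, so its complex Zariski closure is isomorphic to an algebraic group and is smooth. Two distinct orbits are separated by a polynomial that is constant on each of them. We can take some $|z_\nu|^2$ if the supports differ, and an $H_I$-invariant polynomial otherwise. Their closures are therefore disjoint, and Lemma \ref{bott} applies.
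\end{proof}

\begin{rmk}
The proof uses only that $L$ is spanned by the real and imaginary parts of a set of monomials. So finite convergence also holds for a generic tensor with any prescribed pattern of zero entries.
\end{rmk}

\section{Further Work}\label{further}

Our examples are very large, since each of the two covers increases the dimension at least exponentially. It would be interesting to find the smallest tensor that is determined by a group and lacks finite convergence. We also do not know whether Theorem \ref{universal} extends to irrational coefficients or to tensors of higher order.

The group in Theorem \ref{universal} is built from four abelian layers: the translations, two groups of keys, and the diagonal signs. Its derived length is thus at most four, while Theorem \ref{abelian} settles derived length one. Lengths two and three remain open. Length two includes the stabilizer states of quantum information.

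Finally, the construction uses finite groups in an essential way. We do not know whether finite convergence can fail for a tensor determined by a connected compact Lie group.

\begin{thebibliography}{EHKN20}

\bibitem[BGH+26]{BGH} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638, 2026.

\bibitem[BI11]{BI} P.~B\"urgisser and C.~Ikenmeyer, \emph{Geometric complexity theory and tensor rank}, Proc. 43rd ACM STOC, 2011, 509--518.

\bibitem[BKS26]{BKS} L.~Baldi, K.~Kozhasov, and L.~Slot, \emph{Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations}, arXiv:2612.39852, 2026.

\bibitem[BSS12]{BSS} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer, \emph{Pure states, nonnegative polynomials and sums of squares}, Comment. Math. Helv. \textbf{87} (2012), 113--140.

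\bibitem[CFI92]{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman, \emph{An optimal lower bound on the number of variables for graph identification}, Combinatorica \textbf{12} (1992), 389--410.

\bibitem[EHKN20]{EHKN} D.~Evans, J.~Hubi\v{c}ka, M.~Kone\v{c}n\'y, and J.~Ne\v{s}et\v{r}il, \emph{EPPA for two-graphs and antipodal metric spaces}, Proc. Amer. Math. Soc. \textbf{148} (2020), 1901--1915.

\bibitem[FW07]{FW} M.~Fukuda and M.~M. Wolf, \emph{Simplifying additivity problems using direct sum constructions}, J. Math. Phys. \textbf{48} (2007), 072101.

\bibitem[HMS25]{HMS} S.~Halaseh, V.~Magron, and M.~Skomra, \emph{Finite convergence of the moment-SOS hierarchy on the product of spheres}, arXiv:2512.11119, 2025.

\bibitem[HO03]{HO} I.~Hodkinson and M.~Otto, \emph{Finite conformal hypergraph covers and Gaifman cliques in finite structures}, Bull. Symbolic Logic \textbf{9} (2003), 387--405.

\bibitem[Hoe63]{Hoe} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

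\bibitem[Hru92]{Hru} E.~Hrushovski, \emph{Extending partial isomorphisms of graphs}, Combinatorica \textbf{12} (1992), 411--416.

\bibitem[Hua23]{Huang} L.~Huang, \emph{Optimality conditions for homogeneous polynomial optimization on the unit sphere}, Optim. Lett. \textbf{17} (2023), 1263--1270.

\bibitem[JH16]{JH} C.~Josz and D.~Henrion, \emph{Strong duality in Lasserre's hierarchy for polynomial optimization}, Optim. Lett. \textbf{10} (2016), 3--10.

\bibitem[Ler11]{Ler} A.~Lerario, \emph{Plenty of Morse functions by perturbing with sums of squares}, preprint, 2011.

\bibitem[LV21]{LV} M.~Laurent and L.~F. Vargas, \emph{Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph}, arXiv:2109.12876, 2021.

\bibitem[MS65]{MS} T.~S. Motzkin and E.~G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. \textbf{17} (1965), 533--540.

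\bibitem[Nic11]{Nic} L.~Nicolaescu, \emph{An invitation to Morse theory}, second ed., Springer, 2011.

\bibitem[Nie14]{Nie} J.~Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program. \textbf{146} (2014), 97--121.

\bibitem[NW14]{NW} J.~Nie and L.~Wang, \emph{Semidefinite relaxations for best rank-1 tensor approximations}, SIAM J. Matrix Anal. Appl. \textbf{35} (2014), 1155--1179.

\bibitem[Sch00]{Sch} C.~Scheiderer, \emph{Sums of squares of regular functions on real algebraic varieties}, Trans. Amer. Math. Soc. \textbf{352} (2000), 1039--1069.

\bibitem[SH06]{SH} C.~W. Scherer and C.~W.~J. Hol, \emph{Matrix sum-of-squares relaxations for robust semi-definite programs}, Math. Program. \textbf{107} (2006), 189--211.

\bibitem[Sho04]{Shor} P.~W. Shor, \emph{Equivalence of additivity questions in quantum information theory}, Comm. Math. Phys. \textbf{246} (2004), 453--472.

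\end{thebibliography}

\end{document}
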